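\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\QL}{Q^{\mathcal L}}
\newcommand{\SL}{\mathcal S^{\mathcal L}}
\newcommand{\NFM}{\mathrm{NFM}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Spectral Alignment under Stochastic Gradient Descent]
{Spectral Alignment under Stochastic Gradient Descent:\\
the Neural Feature Ansatz and Its Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that plain stochastic gradient descent produces the Neural Feature
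Ansatz in the first layer of finite-width nonlinear networks of any depth,
and we determine its exponent. Let the inputs be Gaussian with covariance
eigenvalues decaying like $j^{-\alpha}$, and let the step size be
$t^{-\kappa}$ with $\kappa<1/(1+\alpha)$. We compute the almost sure limit
of the normalized weight covariance on every nondegenerate convergent run.
When the limiting predictor is calibrated, the neural feature matrix (NFM)
becomes proportional to the power $1/(1+\alpha)$ of the average gradient
outer product (AGOP), loss-weighted in the case of classification. The
threshold for $\kappa$ is sharp.

For slowly decaying spectra and training with weight decay, we prove a
nonasymptotic version with exponent $1/2$. It requires neither Gaussian data
nor convergence of training. The sensitivity-covariance commutator is damped
at twice the weight-decay rate, while the predictor follows population
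gradient descent. In both regimes the aligned directions are created by
sampling noise.
\end{abstract}

\maketitle

\section{Introduction}

The Neural Feature Ansatz (NFA) of \cite{RBPB} asserts that, after training,
the Gram matrix $\NFM=W^\top W$ of a layer is proportional to a power of the
average outer product $\mathcal S$ of the network's gradients with respect to
the input of that layer. The power commonly used is $1/2$. The ansatz is a
theorem for balanced deep linear networks, and it has nonlinear
counterexamples \cite{TMC,FACT}. It is therefore natural to ask which feature
of training, if any, can enforce it in a nonlinear network.

Nystr\"om \cite{N} reduced this question to one about two operators on the
output side of the layer. If $P=WW^\top$ and $Q$ is the second moment of the
backward sensitivity, then
\[
\mathcal S=W^\top QW,\qquad [\mathcal S,\NFM]=W^\top[Q,P]W .
\]
He showed that population gradient flow need not reduce $[Q,P]$, and he
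obtained decay under an additional damping hypothesis. His example satisfying
that hypothesis is a linear network in which $Q$ tends to zero. The main
problem left open in \cite{N} is to find verifiable conditions that give
damping while the sensitivity survives.

In this paper we show that sampling noise supplies such damping, and that it
yields the full power law. Let $\QL$ be the second moment of the gradient of
the loss with respect to the first preactivation, and let $H$ be the mean
Hessian of the loss in the same variable. Suppose that the input covariance
has eigenvalues $s_j\sim cj^{-\alpha}$. Our main result states that, for an
explicit sequence $n_t\to\infty$,
\begin{equation}\label{eq:intro-law}
\frac{P_t}{n_t}\longrightarrow \mathfrak L_H^{\,1/\alpha-1}(\QL),
\qquad \mathfrak L_H(X):=HX+XH,
\end{equation}
almost surely on convergent runs with $H\succ0$. At a calibrated predictor,
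$\QL$ is proportional to $H$. For regression with constant noise variance,
both are proportional to $Q$. Then \eqref{eq:intro-law} reads
$P\propto Q^{1/\alpha}$, and hence
\begin{equation}\label{eq:intro-nfa}
\NFM\ \propto\ \mathcal S^{1/(1+\alpha)}
\qquad\text{asymptotically}.
\end{equation}
The exponent depends on the data spectrum alone. For natural images $\alpha$
is close to $1$ \cite{RB}, and \eqref{eq:intro-nfa} then gives a value close
to $1/2$.

The following heuristic explains the formula. The $j$-th column of $W$ feels
a restoring force $s_jH$ and a noise of covariance $s_j\QL$. If these are
proportional, all modes that have had time to equilibrate carry the same
energy. Along an eigenvector of $H$ with eigenvalue $h$, the modes
equilibrated at time $\tau$ are those with $s_jh\tau\gtrsim1$, and there are
about $(h\tau)^{1/\alpha}$ of them. Most have tiny input variance. They
dominate the weights while leaving the predictor almost unchanged.

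\subsection{Our principal contributions}

\begin{enumerate}
\item Theorem~\ref{thm:law} proves \eqref{eq:intro-law} for any depth, any
finite widths and any Lipschitz activation, including ReLU. All layers are
trained and there is no regularization. Corollary~\ref{cor:nfa} deduces
\eqref{eq:intro-nfa}.

\item Theorem~\ref{thm:local} verifies the convergence hypothesis near
nondegenerate minima of smooth networks. It also shows that the step-size
threshold $1/(1+\alpha)$ is sharp. On its two sides a network can learn the
same function, with the NFA holding on one side and commutation failing on
the other.

\item Theorem~\ref{thm:damping} treats weight decay and spectra with
$\tr\Sigma\gg1+\tr\Sigma^2$, which include $s_j=j^{-\alpha}$ for
$0<\alpha\le1$. It gives a damping inequality and $P\approx c\,\QL$, with
dimension-free constants and no hypothesis on the trajectory.
\end{enumerate}

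These results answer the damping question of \cite{N} for the first layer
under stochastic training. They also show that an exact NFA does not certify
feature learning: in \eqref{eq:intro-nfa} the leading eigenvectors become
orthogonal to every fixed direction, even when the target is learned
perfectly.

\subsection{Organization of the paper}

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:pre} contains notation and a martingale estimate.
Section~\ref{sec:damping} treats weight decay. The limit
\eqref{eq:intro-law} is proved in Section~\ref{sec:law}.
Section~\ref{sec:local} constructs convergent runs and gives an analytic
example. Section~\ref{sec:end} records the scope of the results.

\section{Relation to existing work}\label{sec:related}

The closest antecedent is the work of Ziyin, Chuang, Galanti and Poggio
\cite{ZCGP}. They proposed that a balance between gradient noise and weight
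decay aligns weights, gradients and representations. They derived relations
of the form $P\propto\QL$ from stationarity and mean-field assumptions, and
they connected these relations to the NFA. The idea behind
Section~\ref{sec:damping} is theirs. We prove it for the actual iteration,
with error bounds, in a regime where the network also learns. The description
of the weights as a moving average of past updates appears in \cite{WA}.

Tansley, Massart and Cartis \cite{TMC} obtained the exponent $1/L$ for linear
networks of depth $L$. That exponent comes from a conservation law of
gradient flow, whereas ours comes from noise and does not involve the depth.
Beaglehole, Mitliagkas and Agarwala \cite{BMA} explain NFM-AGOP correlation
through alignment of weight updates with tangent features. Boix-Adser\`a,
Mallinar, Simon and Belkin \cite{FACT} replace the ansatz by an identity valid
at critical points. We are not aware of an earlier result giving
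\eqref{eq:intro-law} or relating the NFA exponent to the data spectrum.

Lyapunov equations and fluctuation-dissipation relations for stochastic
gradient descent (SGD) are classical \cite{MHB,Y}; see \cite{PBDLA} for a
recent use in the study of weight spectra. The product form $s_jH$, $s_j\QL$
is the Kronecker approximation of \cite{MG}, which becomes asymptotically
exact here. The Gaussian decomposition of the gradient in
Lemma~\ref{lem:stein} follows \cite{MPGME}. For linear least squares, the
interplay of step size and power-law spectra is studied in \cite{DB}.

\section{Preliminaries}\label{sec:pre}

\subsection{Networks and sensitivity operators}

We write a scalar-output feedforward network as
\[
F(x,\Theta)=\Phi_\theta(z),\qquad z=Wx,\qquad \Theta=(W,\theta).
\]
Here $W$ is the $m\times d$ matrix of first-layer weights. The vector
$\theta$ contains all later weights and all biases, if any. We allow
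$d=\infty$, in which case $x\in\ell^2$ and $\|W\|_F<\infty$. The activation
$\sigma$ is Lipschitz, and backpropagation uses a fixed bounded Borel version
of $\sigma'$. We call the network \emph{smooth} if $\sigma\in C^2$ and
$\sigma''$ is bounded.

For a loss $\mathcal L(y,F)\ge0$ let $\mathcal R(\Theta)=\E\,\mathcal L(y,F)$.
Following \cite{N}, put $\widetilde\delta=\nabla\Phi_\theta(z)$,
$\delta=\partial_F\mathcal L(y,F)\,\widetilde\delta$, and
\[
Q=\E[\widetilde\delta\widetilde\delta^\top],\quad
\QL=\E[\delta\delta^\top],\quad
\mathcal S=W^\top QW,\quad \SL=W^\top\QL W .
\]
Thus $\mathcal S$ is the AGOP and $\SL$ is the loss-weighted AGOP. The
buffered energies of \cite{N} have the form $\|\Pi Q\Pi'\|_F^2$, where $\Pi$
and $\Pi'$ project onto disjoint sets of vectors in an orthonormal eigenbasis
of $P$. For every function $g$,
\begin{equation}\label{eq:buffer}
\|\Pi Q\Pi'\|_F\le\|Q-g(P)\|_F ,
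\end{equation}
and likewise for $\QL$. A spectral relation therefore controls all buffered
energies, with no gap assumption.

Let $\Sigma=\E[xx^\top]$. We normalize so that $\Sigma\preceq I$. Then
\begin{equation}\label{eq:bessel}
\|\E[\phi x^\top]\|_F^2\le\E|\phi|^2
\end{equation}
for every random vector $\phi$, as is seen by pairing with a matrix $A$ and
using $\E|Ax|^2\le\|A\|_F^2$. Besides the Euclidean norm $|\Theta|$ we use
\[
\|\Theta\|_\Sigma^2:=\|W\Sigma^{1/2}\|_F^2+|\theta|^2=\E|Wx|^2+|\theta|^2 .
\]

\subsection{Stochastic gradient descent}

Given independent samples $(x_t,y_t)$ and a deterministic $\Theta_0$, we set
\begin{equation}\label{eq:sgd}
\Theta_{t+1}=(1-\eta_t\lambda)\Theta_t
-\eta_t\nabla_\Theta\mathcal L\bigl(y_t,F(x_t,\Theta_t)\bigr).
\end{equation}
In particular $W_{t+1}=(1-\eta_t\lambda)W_t-\eta_t\delta_tx_t^\top$. A
subscript $t$ on an operator means evaluation at $\Theta_t$. We write
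$\mathcal F_t$ for the $\sigma$-field of the samples before time $t$, and
$\E_t$ for the corresponding conditional expectation.

\subsection{Gram matrices of martingales}

For a random element of a Hilbert space, $\|\cdot\|_p$ denotes the $L^p$ norm
of its length. Matrices carry the Frobenius norm. If $p\ge2$ and
$\E[D\mid U]=0$, then
\begin{equation}\label{eq:smooth}
\|U+D\|_p^2\le\|U\|_p^2+(p-1)\|D\|_p^2 .
\end{equation}
Indeed, $s\mapsto\|U+sD\|_p^2$ has derivative zero at $0$, and its second
derivative is at most $2(p-1)\|D\|_p^2$ by H\"older's inequality; compare
\cite{RX}.

\begin{lemma}\label{lem:gram}
Let $Z_u$, $0\le u<t$, be $\mathcal F_{u+1}$-measurable $m\times d$ matrices
with $\E_uZ_u=0$, and let $p\ge2$. Suppose that there are numbers $v_u,\pi_u$
such that
\[
\E_u\|Z_u\|_F^{2p}\le v_u^p,\qquad
\E_u\|Z_uA^\top\|_F^p\le\pi_u^{p/2}\|A\|_F^p
\]
for every $\mathcal F_u$-measurable $m\times d$ matrix $A$. Then
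$Y=\sum_uZ_u$ satisfies
\[
\Bigl\|YY^\top-\sum_u\E_u[Z_uZ_u^\top]\Bigr\|_p
\le C_p\Bigl(\sum_uv_u^2+\sum_u\pi_u\sum_uv_u\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $Y_u=\sum_{u'<u}Z_{u'}$. By \eqref{eq:smooth},
$\|Y_u\|_p^2\le(p-1)\sum_{u'}v_{u'}$. The matrix to be estimated is the sum
of the martingale differences
\[
Z_uZ_u^\top-\E_u[Z_uZ_u^\top]+Z_uY_u^\top+Y_uZ_u^\top .
\]
Each has $L^p$ norm at most $2v_u+2\sqrt{\pi_u}\,\|Y_u\|_p$. Apply
\eqref{eq:smooth} again.
\end{proof}

\section{Intrinsic damping under weight decay}\label{sec:damping}

In this section $\lambda>0$, the step size $\eta$ is constant, and
$\vartheta:=1-\eta\lambda\ge1/2$.

\subsection{The covariance as a moving average}

The first estimate applies to any fully connected layer. Its constant depends
on neither dimension of the layer.

\begin{proposition}\label{prop:ema}
Let $W_{t+1}=\vartheta W_t-\eta\delta_ta_t^\top$, where $a_t$ is the input of
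the layer. Suppose that, for some $K\ge1$ and $r\ge1/(\eta\lambda)$, almost
surely
\[
|\delta_t|\le K,\qquad \E_t[a_ta_t^\top]\preceq I,\qquad
\E_t|a_t|^4\le Kr^2 .
\]
Put $n=\eta^2r/(1-\vartheta^2)$, $\widehat P_t=W_tW_t^\top/n$ and
$\widehat Q_t=\E_t[|a_t|^2\delta_t\delta_t^\top]/r$. If
$\tr\widehat P_0\le K$, then for all $t$
\[
\E\Bigl\|\widehat P_t-\vartheta^{2t}\widehat P_0
-(1-\vartheta^2)\sum_{u<t}\vartheta^{2(t-1-u)}\widehat Q_u\Bigr\|_F
\le C_K\Bigl(\sqrt{\eta\lambda}+\frac1{\sqrt{\eta\lambda r}}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $G_u=\E_u[\delta_ua_u^\top]$, so that $\|G_u\|_F\le K$ by
\eqref{eq:bessel}. Write $W_t=\vartheta^tW_0+B+Y$, where
\[
B=-\eta\sum_{u<t}\vartheta^{t-1-u}G_u,\qquad Y=\sum_{u<t}Z_u,\qquad
Z_u=-\eta\vartheta^{t-1-u}(\delta_ua_u^\top-G_u).
\]
Lemma~\ref{lem:gram} applies with $p=2$,
$\pi_u=C\eta^2\vartheta^{2(t-1-u)}$ and $v_u=r\pi_u$. Since
$\eta\lambda\le1-\vartheta^2\le2\eta\lambda$,
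\[
\sum v_u\le Cn,\qquad \sum\pi_u\le Cn/r,\qquad
\sum v_u^2\le C\eta\lambda n^2 .
\]
Moreover
$\E_u[Z_uZ_u^\top]=\eta^2\vartheta^{2(t-1-u)}(r\widehat Q_u-G_uG_u^\top)$.
Hence $YY^\top/n$ differs from the stated moving average by at most
$C(\sqrt{\eta\lambda}+r^{-1/2})$ in $L^2$.

The remaining terms of $W_tW_t^\top$ are controlled by
\[
\E\|YW_0^\top\|_F^2\le\|W_0\|_F^2\sum\pi_u\le\frac{Cn^2}r,\qquad
\|B\|_F^2\le\frac{K^2}{\lambda^2}\le\frac{Cn}{\eta\lambda r},
\]
together with $\|W_0\|_F^2+\E\|Y\|_F^2\le Cn$ and Cauchy-Schwarz.
\end{proof}

\subsection{Alignment along the whole trajectory}

To replace the moving average by the current sensitivity, we must show that
the sensitivity moves slowly although the weights are dominated by noise. Let
$\mathcal R_\lambda=\mathcal R+\frac\lambda2|\Theta|^2$, and define
\[
\overline\Theta_0=\Theta_0,\qquad
\overline\Theta_{t+1}=\vartheta\overline\Theta_t-\eta\nabla\mathcal R(\Theta_t),
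\qquad
\mathcal D_t=\E|\nabla\mathcal R_\lambda(\overline\Theta_t)|^2 .
\]

\begin{theorem}\label{thm:damping}
Let the network be smooth with $\sigma$ bounded, and let
$\partial_F\mathcal L$ and $\partial_F^2\mathcal L$ be bounded. Put
$r=\tr\Sigma$ and $\varepsilon=\eta(1+\tr\Sigma^2)$. Assume that
\[
\Var|x|^2\le Kr,\qquad \E\,\mathcal L(y,0)\le K,\qquad |\Theta_0|\le K .
\]
There are $C,\eta_*>0$, depending only on $K,\lambda,\sigma,\mathcal L$, the
depth and the hidden widths, with the following property. If
$1/(\lambda r)\le\eta\le\eta_*$, then for all $t$ and $N\ge1$
\begin{align}
\E\|\widehat P_t-\QL_t\|_F
&\le C\vartheta^{2t}
+C\eta\sum_{u<t}\vartheta^{2(t-1-u)}\sqrt{\mathcal D_u}
+C\Bigl(\sqrt\varepsilon+\frac1{\sqrt{\eta r}}\Bigr),\label{eq:damp}\\
\frac1N\sum_{t<N}\E\|\widehat P_t-\QL_t\|_F
&\le C\Bigl(\sqrt\varepsilon+\frac1{\sqrt{\eta r}}
+\frac1{\sqrt{\eta N}}\Bigr).\label{eq:avg}
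\end{align}
If $\Theta_t^{\rm gd}$ denotes gradient descent on $\mathcal R_\lambda$ with
the same step size and initial point, then
\begin{equation}\label{eq:track}
\E\|F(\cdot,\Theta_t)-F(\cdot,\Theta^{\rm gd}_t)\|_{L^2}
\le Ce^{C\eta t}\sqrt\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
The activations and $\partial_F\mathcal L$ are bounded. Hence the sample
gradient of each block of $\theta$ is bounded in terms of the weights of the
later layers. A block with gradient bounded by $C'$ stays in the ball of
radius $K+C'/\lambda$. By backward induction over the layers, $\theta_t$,
$\overline\theta_t$ and $\delta_t$ are bounded by a constant.

For $\theta$ in a ball, $F$, $\delta$ and $\nabla_\theta\mathcal L$ are
bounded Lipschitz functions of $(z,\theta)$, uniformly in $y$. By
\eqref{eq:bessel}, the maps sending $\Theta$ to $\nabla\mathcal R$, to $\QL$
and to $F(\cdot,\Theta)\in L^2$ are therefore Lipschitz with respect to
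$\|\cdot\|_\Sigma\le|\cdot|$.

The difference $\Theta_t-\overline\Theta_t$ is a sum of martingale
differences. Since $\E|\Sigma^{1/2}x|^2=\tr\Sigma^2$,
\begin{equation}\label{eq:weak}
\E\|\Theta_t-\overline\Theta_t\|_\Sigma^2
\le C\eta^2(1+\tr\Sigma^2)\sum_{u<t}\vartheta^{2u}\le C\varepsilon .
\end{equation}
Consequently
\begin{equation}\label{eq:pert}
\overline\Theta_{t+1}=\overline\Theta_t
-\eta\bigl(\nabla\mathcal R_\lambda(\overline\Theta_t)+e_t\bigr),
\qquad \E|e_t|^2\le C\varepsilon .
\end{equation}
Gronwall's inequality and \eqref{eq:weak} give \eqref{eq:track}. If $1/\eta_*$
exceeds the Lipschitz constant of $\nabla\mathcal R_\lambda$, then
\[
\mathcal R_\lambda(\overline\Theta_{t+1})
\le\mathcal R_\lambda(\overline\Theta_t)
-\tfrac\eta2|\nabla\mathcal R_\lambda(\overline\Theta_t)|^2
+\tfrac\eta2|e_t|^2 .
\]
Summing, we obtain
\begin{equation}\label{eq:diss}
\frac1N\sum_{t<N}\mathcal D_t\le\frac C{\eta N}+C\varepsilon .
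\end{equation}

Let $\overline Q_u=\QL(\overline\Theta_u)$. By \eqref{eq:weak} and the bound
on $\Var|x|^2$, both $\widehat Q_u$ and $\QL_u$ are within
$C(\sqrt\varepsilon+r^{-1/2})$ of $\overline Q_u$ in $L^1$. Summation by
parts gives
\[
\overline Q_t-(1-\vartheta^2)\sum_{u<t}\vartheta^{2(t-1-u)}\overline Q_u
=\vartheta^{2t}\overline Q_0
+\sum_{u<t}\vartheta^{2(t-1-u)}(\overline Q_{u+1}-\overline Q_u).
\]
By \eqref{eq:pert},
$\E\|\overline Q_{u+1}-\overline Q_u\|_F
\le C\eta(\sqrt{\mathcal D_u}+\sqrt\varepsilon)$.
Proposition~\ref{prop:ema} applies with $a_t=x_t$, because
$\E|x|^4\le(1+K)r^2$ and $\tr\widehat P_0\le2\lambda^2K^2$. This proves
\eqref{eq:damp}. Averaging over $t$ and using \eqref{eq:diss} and
Cauchy-Schwarz gives \eqref{eq:avg}.
\end{proof}

\begin{remark}
Since $\vartheta^{2t}\le e^{-2\lambda\eta t}$, inequality \eqref{eq:damp}
combines exponential damping with forcing by the square root of the
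dissipation. This is the structure postulated in \cite{N}, except that here
$P$ relaxes toward the sensitivity. By \eqref{eq:buffer} it controls all
buffered energies of $\QL$. It also gives the NFA with exponent $1/2$, through
\[
\|\SL_t-\NFM_t^2/n\|_F\le\|\NFM_t\|_\op\,\|\widehat P_t-\QL_t\|_F .
\]
Collapse of the sensitivity plays no role. At a critical point of
$\mathcal R_\lambda$, \eqref{eq:bessel} gives
$\tr\QL\ge\lambda^2\|W\|_F^2$, which is positive unless the predictor is
constant.
\end{remark}

\begin{remark}
The variance condition holds for Gaussian inputs and for inputs of constant
norm. With $\eta=(r(1+\tr\Sigma^2))^{-1/2}$, the right side of \eqref{eq:avg}
tends, as $N\to\infty$, to a constant multiple of
$((1+\tr\Sigma^2)/\tr\Sigma)^{1/4}$. For $s_j=j^{-\alpha}$, $j\le d$, this
tends to zero as $d\to\infty$ whenever $0<\alpha\le1$.
\end{remark}

\section{The alignment exponent for power-law data}\label{sec:law}

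For summable spectra the restoring force must be kept. From now on
$\lambda=0$, $d=\infty$, and we make the following assumptions.

\begin{itemize}
\item[(A1)] $x_j=\sqrt{s_j}\,g_j$ with independent standard Gaussians $g_j$,
where $1\ge s_1\ge s_2\ge\dots>0$ and $\sum s_j<\infty$. The function
\[
\psi(T)=\sum_js_je^{-s_jT}
\]
is regularly varying at infinity with index $-\nu$, where $\nu=1-1/\alpha$
and $\alpha\ge1$.
\item[(A2)] The label $y$ has all moments, and $f_*(x)=\E[y\mid x]$ is
Lipschitz on $\ell^2$. The loss is the square loss or, for $y\in\{0,1\}$, the
cross-entropy. Thus $\partial_F\mathcal L=\chi(F)-y$, where $\chi$ is the
identity or the logistic function.
\item[(A3)] $\eta_t=\eta_0(t+1)^{-\kappa}$ with $0<\eta_0\le1$ and
$0<\kappa<1$.
\end{itemize}

Comparison with an integral shows that (A1) holds if $s_j\sim cj^{-\alpha}$
with $\alpha>1$. It holds with $\alpha=1$ if $s_j\sim c/(j\log^2j)$. For
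$u<t$ we write
\[
\tau_t=\sum_{u<t}\eta_u,\qquad T_{t,u}=\tau_t-\tau_{u+1},\qquad
n_t=\sum_{u<t}\eta_u^2\psi(T_{t,u}),\qquad
\gamma=\frac{1-\kappa}\alpha-\kappa .
\]
Note that $\gamma>0$ exactly when $\kappa<1/(1+\alpha)$.

\subsection{The mean gradient and the step sizes}

Let $w_j$ be the $j$-th column of $W$. The Lipschitz function $f_*$ belongs
to the Gaussian Sobolev space \cite[Section~5.11]{B}, and
$\sum_j\E(\partial_jf_*)^2\le\operatorname{Lip}(f_*)^2$.

\begin{lemma}\label{lem:stein}
For every $\Theta$ there is an $m\times m$ matrix $H=H(\Theta)$ such that
\begin{equation}\label{eq:stein}
\E[\delta x_j]=s_j(Hw_j-b_j),\qquad
b_j:=\E[\widetilde\delta\,\partial_jf_*],\qquad j\ge1 .
\end{equation}
For a smooth network one may take
\begin{equation}\label{eq:H}
H=\E\bigl[\chi'(F)\widetilde\delta\widetilde\delta^\top
+(\chi(F)-f_*)\nabla^2\Phi_\theta(z)\bigr].
\end{equation}
\end{lemma}

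\begin{proof}
We have $\E[\delta\mid x]=(\chi(\Phi_\theta(z))-f_*(x))\nabla\Phi_\theta(z)$.
In the smooth case, integrate by parts in $x_j$.

In general put $A=W\Sigma^{1/2}$, so that $z=Ag$. Let $\Gamma$ be the matrix
with columns $\E[\delta g_j]+\sqrt{s_j}\,b_j$. It has finite Frobenius norm
by Bessel's inequality. If $v\in\ell^2$ and $Av=0$, then $z$ does not change
when $g$ is shifted along $v$. Integration by parts in this direction
differentiates only $f_*$, and it gives $\Gamma v=0$. Thus $\Gamma=HA$ with
$H=\Gamma A^\dagger$, which is \eqref{eq:stein}.
\end{proof}

We use \eqref{eq:H} for smooth networks and $H=\Gamma A^\dagger$ otherwise.
The matrix is uniquely determined by \eqref{eq:stein} when $W$ has rank $m$.

\begin{lemma}\label{lem:steps}
Let $c>0$, $\kappa'=\frac12\min\{\kappa,1-\kappa\}$ and $t\ge1$.
\begin{itemize}
\item[(i)] Uniformly in $s,\eta_0\in(0,1]$,
\begin{gather*}
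\sum_{u<t}\frac{\eta_u}{1+T_{t,u}}\le C\log(2+t),\qquad
\sum_{u<t}\eta_use^{-csT_{t,u}}\le C,\\
\sum_{u<t}\eta_u^2se^{-csT_{t,u}}\le C\eta_0t^{-\kappa'} .
\end{gather*}
\item[(ii)] If $\gamma>0$, then $n_t=t^{\gamma+o(1)}$, and
$n_t^{-1}\sum_{u<t}\eta_u^2\psi(cT_{t,u})q_u\to c^{-\nu}q$ whenever
$q_u\to q$.
\item[(iii)] If $\gamma<0$, then $\sum_{u<t}\eta_u^2\psi(cT_{t,u})\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be nonincreasing. Since $\eta_u\le2\eta_{u+1}$,
\begin{equation}\label{eq:riemann}
\sum_{u<t}\eta_u\phi(T_{t,u})\le\phi(0)+2\int_0^{\tau_t}\phi .
\end{equation}
This gives the first two bounds in (i). We have
$\tau_t\asymp\eta_0t^{1-\kappa}$. If $u+1\le t/2$, then
$T_{t,u}\ge c_\kappa\tau_t$, and otherwise $\eta_u\le C\eta_t$. Hence
\begin{equation}\label{eq:split}
\sum_{u<t}\eta_u^2\phi(T_{t,u})
\le\phi(c_\kappa\tau_t)\sum_{u<t}\eta_u^2
+C\eta_t\Bigl(\phi(0)+\int_0^{\tau_t}\phi\Bigr).
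\end{equation}
For $\phi(T)=se^{-csT}\le C/T$ this gives the third bound.

Now take $\phi(T)=\psi(cT)=T^{-\nu+o(1)}$. The last term of \eqref{eq:split}
is $t^{\gamma+o(1)}$. So is the first if $\kappa\le1/2$, and the first tends
to zero if $\kappa>1/2$. This proves (iii) and the upper bound for $n_t$. The
lower bound follows from $n_t\ge\psi(\tau_t)\sum_{u<t}\eta_u^2$.

For the limit in (ii), fix $u_0$ and $T_0$. The terms with $u\le u_0$ or
$T_{t,u}\le T_0$ contribute $O(1)=o(n_t)$, by \eqref{eq:riemann}. In all
other terms, $q_u\psi(cT_{t,u})/\psi(T_{t,u})$ is as close as we wish to
$c^{-\nu}q$ when $u_0$ and $T_0$ are large.
\end{proof}

\subsection{The limiting covariance}

Let $\mathcal C$ be the event that $\sup_t\|\Theta_t\|_\Sigma<\infty$, that
$\QL_t$ has a limit $\QL_\infty$, and that $H_t$ has a symmetric positive
definite limit $H_\infty$. The limits may be random.

\begin{theorem}\label{thm:law}
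Assume {\rm(A1)--(A3)} and $\kappa<1/(1+\alpha)$. Almost surely on
$\mathcal C$,
\[
\frac{P_t}{n_t}\longrightarrow
P_\infty:=\mathfrak L_{H_\infty}^{-\nu}(\QL_\infty).
\]
That is, in an orthonormal eigenbasis of $H_\infty$ with eigenvalues $h_i$,
\begin{equation}\label{eq:entries}
(P_\infty)_{ii'}=(h_i+h_{i'})^{1/\alpha-1}(\QL_\infty)_{ii'} .
\end{equation}
\end{theorem}

\begin{proof}
The matrix $H_\infty$ depends on the entire run, so we cannot insert it into
a martingale. We first study a process with a deterministic restoring matrix,
and then compare pathwise.

\emph{Step 1: an auxiliary process.}
Fix $M,h>0$ and a deterministic symmetric matrix $\mathsf H\succeq hI$. Put
\[
\xi_{j,u}=\mathbf 1_{\{\|\Theta_u\|_\Sigma\le M\}}
\bigl(\delta_ux_{u,j}-\E_u[\delta_ux_{u,j}]\bigr),\qquad
Y_{j,t}=-\sum_{u<t}\eta_ue^{-s_jT_{t,u}\mathsf H}\xi_{j,u},
\]
and let $Y_t$ be the matrix with columns $Y_{j,t}$. Then
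$Y_{j,t+1}=e^{-\eta_ts_j\mathsf H}Y_{j,t}-\eta_t\xi_{j,t}$. Constants below
may depend on $M$, $h$ and a moment exponent $p$, but not otherwise on
$\mathsf H$.

If $\|\Theta_u\|_\Sigma\le M$, then $|\widetilde\delta_u|\le C$ and
$|\delta_u|\le C(1+|z_u|+|y_u|)$. So all conditional moments of $\delta_u$
are bounded, and $\E_u|\xi_{j,u}|^{2p}\le Cs_j^p$.

Given deterministic weights $\omega_j\in[0,1]$, apply Lemma~\ref{lem:gram} to
the matrices $Z_u$ with columns
$-\sqrt{\omega_j}\,\eta_ue^{-s_jT_{t,u}\mathsf H}\xi_{j,u}$. We may take
\[
v_u=C\eta_u^2\psi(2hT_{t,u}),\qquad \pi_u=\frac{C\eta_u^2}{1+T_{t,u}} .
\]
The first choice follows from Minkowski's inequality. For the second, work in
an eigenbasis of $\mathsf H$. Before centering, each entry of
$Z_uA^\top/\eta_u$ is a coordinate of $\delta_u$ times a conditionally
Gaussian variable of variance at most
$\|A\|_F^2\sup_{s\le1}se^{-2hsT_{t,u}}\le C\|A\|_F^2/(1+T_{t,u})$.
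H\"older's inequality gives the claim.

By Lemma~\ref{lem:steps}, $\max v_u\le C$, $\sum v_u\le t^{\gamma+o(1)}$ and
$\sum\pi_u\le C\log(2+t)$. Hence, uniformly in $\omega$,
\begin{equation}\label{eq:conc}
\Bigl\|\sum_j\omega_jY_{j,t}Y_{j,t}^\top-V_t(\omega)\Bigr\|_p
\le C(1+t)^{2\gamma/3},
\end{equation}
where
\[
V_t(\omega)=\sum_{u<t}\eta_u^2\sum_j\omega_j\,
e^{-s_jT_{t,u}\mathsf H}\,\E_u[\xi_{j,u}\xi_{j,u}^\top]\,
e^{-s_jT_{t,u}\mathsf H}.
\]
Take $\omega\equiv1$ and $p$ large. The Borel-Cantelli lemma gives
$Y_tY_t^\top=V_t(1)+o(n_t)$ almost surely.

If $\|\Theta_u\|_\Sigma\le M$, then
$\E_u[\xi_{j,u}\xi_{j,u}^\top]=s_j(\QL_u+E_{j,u})$, where
\[
E_{j,u}=\E_u[\delta_u\delta_u^\top(g_{u,j}^2-1)]
-\E_u[\delta_ug_{u,j}]\,\E_u[\delta_ug_{u,j}]^\top .
\]
Bessel's inequality gives $\sum_j\|E_{j,u}\|_F^2\le C$. By Cauchy-Schwarz,
these errors contribute to $V_t(1)$ at most
\[
C\sum_{u<t}\eta_u^2\Bigl(\sum_js_j^2e^{-4hs_jT_{t,u}}\Bigr)^{1/2}
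\le C\sum_{u<t}\sqrt{v_u\pi_u}=o(n_t).
\]
In an eigenbasis of $\mathsf H$, with eigenvalues $\mathsf h_i$, the
remaining part of $V_t(1)$ has entries
$\sum_u\eta_u^2\psi((\mathsf h_i+\mathsf h_{i'})T_{t,u})(\QL_u)_{ii'}$.
Lemma~\ref{lem:steps}(ii) now shows that, almost surely on
$\mathcal C\cap\{\sup_t\|\Theta_t\|_\Sigma\le M\}$,
\begin{equation}\label{eq:Ylimit}
Y_tY_t^\top/n_t\longrightarrow\mathfrak L_{\mathsf H}^{-\nu}(\QL_\infty).
\end{equation}

\emph{Step 2: a bound on the past.} We claim that, almost surely,
\begin{equation}\label{eq:J}
\limsup_{t\to\infty}\frac{J_t}{n_t}\le C,\qquad
J_t:=\sum_{u<t}\eta_u\sum_js_je^{-hs_jT_{t,u}}|Y_{j,u}|^2 .
\end{equation}
For each $u<t$, apply \eqref{eq:conc} at time $u$ with the weights
$\omega_j=c(1+T_{t,u})s_je^{-hs_jT_{t,u}}$. These lie in $[0,1]$ for a
suitable $c=c(h)$. Take traces and sum over $u$, using
Lemma~\ref{lem:steps}(i). Up to an error of $L^p$ norm
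$C(1+t)^{2\gamma/3}\log(2+t)$, which is almost surely $o(n_t)$, the sum $J_t$
is at most
\[
C\sum_j\sum_{u'<u<t}\eta_us_je^{-hs_jT_{t,u}}\,
\eta_{u'}^2s_je^{-2hs_jT_{u,u'}} .
\]
Since $T_{t,u'}=T_{t,u}+\eta_u+T_{u,u'}$, the product of the exponentials is
at most $Ce^{-hs_jT_{t,u}/2}e^{-hs_jT_{t,u'}/2}$. Summing first over $u$ and
then over $j$, we obtain the bound
$C\sum_{u'<t}\eta_{u'}^2\psi(hT_{t,u'}/2)$. Lemma~\ref{lem:steps}(ii) gives
\eqref{eq:J}.

\emph{Step 3: pathwise comparison.}
Discard the null sets of Steps 1 and 2 for all rational $M$, $h$ and
$\mathsf H$, and fix a remaining outcome in $\mathcal C$. Choose
$M\ge\sup_t\|\Theta_t\|_\Sigma$ and $h$ with $H_\infty\succeq2hI$. Given
$0<\epsilon<h$, choose $\mathsf H$ with
$\|\mathsf H-H_\infty\|_\op\le\epsilon$. There is a $t_0$ such that, for
$t\ge t_0$ and $0<s\le1$,
\[
\|I-\eta_tsH_t\|_\op\le1-h\eta_ts,\qquad
\|I-\eta_tsH_t-e^{-\eta_ts\mathsf H}\|_\op\le2\epsilon\eta_ts .
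\]
By Lemma~\ref{lem:stein},
\[
w_{j,t+1}=(I-\eta_ts_jH_t)w_{j,t}+\eta_ts_jb_{j,t}-\eta_t\xi_{j,t}.
\]
The noise cancels in $e_{j,t}=w_{j,t}-Y_{j,t}$, and so
\[
|e_{j,t+1}|\le(1-h\eta_ts_j)|e_{j,t}|
+\eta_ts_j\bigl(2\epsilon|Y_{j,t}|+|b_{j,t}|\bigr).
\]
By convexity of the square,
\[
|e_{j,t+1}|^2\le(1-h\eta_ts_j)|e_{j,t}|^2
+\frac{\eta_ts_j}h\bigl(8\epsilon^2|Y_{j,t}|^2+2|b_{j,t}|^2\bigr).
\]
Here $|b_{j,t}|^2\le C\,\E(\partial_jf_*)^2$, which is summable in $j$.
Iterating from $t_0$, summing over $j$ and using Lemma~\ref{lem:steps}(i), we
get
\[
\|W_t-Y_t\|_F^2\le\|W_{t_0}-Y_{t_0}\|_F^2+\frac{8\epsilon^2}hJ_t+C .
\]
With \eqref{eq:Ylimit} and \eqref{eq:J} this yields
\[
\limsup_{t\to\infty}
\|P_t/n_t-\mathfrak L_{\mathsf H}^{-\nu}(\QL_\infty)\|_F\le C\epsilon,
\]
where $C$ does not depend on $\epsilon$. Let $\epsilon\to0$.
\end{proof}

\subsection{Consequences for feature geometry}

We call a run \emph{calibrated} if $\chi(F(\cdot,\Theta_t))\to f_*$ in $L^2$
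and, for the square loss, $\Var(y\mid x)$ is a positive constant.

\begin{corollary}\label{cor:nfa}
Under the assumptions of Theorem~\ref{thm:law}, consider the part of
$\mathcal C$ on which one of the following holds:
\begin{itemize}
\item[(a)] $\alpha=1$ and $\QL_\infty\ne0$;
\item[(b)] $\QL_\infty$ is a positive multiple of $H_\infty$;
\item[(c)] the network is smooth and the run is calibrated.
\end{itemize}
Almost surely on this event, $P_\infty=c\,(\QL_\infty)^{1/\alpha}\ne0$ for
some $c>0$, all buffered energies of $\QL_t$ tend to zero, and
\begin{equation}\label{eq:nfa}
\left\|\frac{\NFM_t}{\|\NFM_t\|_F}
-\frac{(\SL_t)^{1/(1+\alpha)}}{\|(\SL_t)^{1/(1+\alpha)}\|_F}\right\|_F
\longrightarrow0 .
\end{equation}
In case {\rm(c)} with the square loss, the same holds for $Q_t$ and
$\mathcal S_t$, and $Q_t$ has a positive definite limit.
\end{corollary}

\begin{proof}
In case (a), $\nu=0$ and $P_\infty=\QL_\infty$. In case (b),
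\eqref{eq:entries} shows that $P_\infty$ is a positive multiple of
$H_\infty^{1/\alpha}$. In case (c), compare \eqref{eq:H} with
\[
\QL=\E\bigl[\bigl((\chi(F)-f_*)^2+\Var(y\mid x)\bigr)
\widetilde\delta\widetilde\delta^\top\bigr].
\]
The functions $\widetilde\delta$ and $\nabla^2\Phi_\theta$ are bounded along
the run. For the square loss, $H_t-Q_t\to0$ and
$\QL_t-\Var(y\mid x)Q_t\to0$. For the cross-entropy, $\chi'=\chi(1-\chi)$ and
$\Var(y\mid x)=f_*(1-f_*)$, so $\QL_t-H_t\to0$. Thus (c) implies (b).

In every case $\QL_t-(P_t/(cn_t))^\alpha\to0$, and \eqref{eq:buffer} gives
the statement about buffered energies. Write $W_t=P_t^{1/2}O_t$ with
$O_tO_t^\top=I_m$. Then
\[
\NFM_t=O_t^\top P_tO_t,\qquad
\SL_t=O_t^\top P_t^{1/2}\QL_tP_t^{1/2}O_t ,
\]
and $P_t^{1/2}\QL_tP_t^{1/2}/n_t\to c^{-\alpha}P_\infty^{1+\alpha}$.
Continuity of fractional powers of positive semidefinite $m\times m$ matrices
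gives \eqref{eq:nfa}. For the square loss in case (c), the same argument
applies to $Q_t\to H_\infty$.
\end{proof}

\begin{remark}
Without calibration, \eqref{eq:entries} still gives approximate alignment. If
$H_\infty$ has condition number $\varkappa$, then
$\mathfrak L_{H_\infty}^{-\nu}$ has condition number $\varkappa^\nu$. By the
Kantorovich inequality, the Frobenius cosine of $P_\infty$ and
$\QL_\infty\ne0$ is at least $2\varkappa^{\nu/2}/(1+\varkappa^\nu)$. For
$\alpha=1.2$ and $\varkappa=100$ this exceeds $0.93$.

The formula also identifies the obstruction to exact alignment. For a smooth
network with square loss and $F(\cdot,\Theta_t)\to f_*$, we have
$Q_\infty=H_\infty$. Hence $[Q_\infty,P_\infty]=0$ if and only if
$[Q_\infty,\QL_\infty]=0$.
\end{remark}

\begin{remark}\label{rem:noise}
On $\mathcal C$ every column of $W_t$ is bounded, while $n_t\to\infty$.
Finitely supported vectors are dense in $\ell^2$. So in
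Corollary~\ref{cor:nfa},
\[
\frac{v^\top\NFM_tv}{\|\NFM_t\|_\op}\to0,\qquad
\frac{v^\top\SL_tv}{\|\SL_t\|_\op}\to0
\qquad\text{for every }v\in\ell^2 .
\]
This includes the directions on which the target depends.
\end{remark}

\section{Convergent runs and the step-size threshold}\label{sec:local}

We now show that $\mathcal C$ occurs with high probability near a
nondegenerate minimum. The steps in Theorem~\ref{thm:law} are not square
summable and the weights diverge, so this requires an argument.

\subsection{Stability of nondegenerate minima}

Suppose that $f_*$ depends only on $x_1,\dots,x_k$. We call the first $k$
columns of $W$, together with $\theta$, the \emph{leading parameters}. The
remaining columns form $W^\perp$.

\begin{theorem}\label{thm:local}
Assume {\rm(A1)--(A3)} and let the network be smooth. Let $\Theta_*$ have
$W_*^\perp=0$ and $H(\Theta_*)\succ0$. Suppose that, as a function of the
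leading parameters, $\mathcal R$ has zero gradient and positive definite
Hessian at $\Theta_*$. For every $\epsilon>0$, if $\eta_0$ and
$|\Theta_0-\Theta_*|$ are sufficiently small, there is an event of
probability at least $1-\epsilon$ on which
$\|\Theta_t-\Theta_*\|_\Sigma\to0$. This event is contained in $\mathcal C$.
If $\kappa>1/(1+\alpha)$, then on this event $\|W_t-W_*\|_F\to0$ in
probability.
\end{theorem}

If the first layer has biases, $H(\Theta_*)$ is a diagonal block of the
Hessian, and its positivity is automatic.

\begin{proof}
Let $\varphi$ be the vector of leading parameters of $\Theta-\Theta_*$, and
put $V=\sum_{j>k}s_j|w_j|^2$. Then $|\varphi|^2+V$ is comparable to
$\|\Theta-\Theta_*\|_\Sigma^2$.

For bounded $\theta$, the first two derivatives of the loss in $(z,\theta)$
are continuous and grow polynomially in $(z,y)$. Since preactivations are
Gaussian, $H$ and $\QL$ are continuous and $\nabla_\varphi\mathcal R$ is
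locally Lipschitz with respect to $\|\cdot\|_\Sigma$. In particular, setting
$W^\perp=0$ changes $\nabla_\varphi\mathcal R$ by $O(\sqrt V)$. By Young's
inequality there are $\rho,h\in(0,1)$ such that, when
$|\varphi|^2+V\le\rho^2$,
\begin{equation}\label{eq:localconv}
hI\preceq H\preceq CI,\quad
\langle\nabla_\varphi\mathcal R,\varphi\rangle\ge h|\varphi|^2-CV,\quad
|\nabla_\varphi\mathcal R|^2\le C(|\varphi|^2+V).
\end{equation}
Let $\iota$ be the first exit time from this set, and assume
$|\Theta_0-\Theta_*|\le\rho$. Constants below do not depend on $\eta_0$,
which is small.

\emph{Moments before exit.}
For $j>k$ we have $b_j=0$. By \eqref{eq:stein} and \eqref{eq:smooth}, the
numbers $\mu_{j,t}=\|\mathbf 1_{\{t\le\iota\}}w_{j,t}\|_p^2$ satisfy
$\mu_{j,t+1}\le(1-h\eta_ts_j)\mu_{j,t}+C\eta_t^2s_j$. Hence
\begin{equation}\label{eq:tail}
\mu_{j,t}\le e^{-hs_j\tau_t}|w_{j,0}|^2
+C\sum_{u<t}\eta_u^2s_je^{-hs_jT_{t,u}} .
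\end{equation}
Multiply by $s_j$ and sum. Lemma~\ref{lem:steps}(i) gives
\[
\|\mathbf 1_{\{t\le\iota\}}V_t\|_{p/2}\le Cf_t,\qquad
f_t:=(1+\tau_t)^{-1}+\eta_0(1+t)^{-\kappa'} .
\]
By \eqref{eq:localconv},
$|\varphi-\eta_t\nabla_\varphi\mathcal R|^2\le(1-h\eta_t)|\varphi|^2+C\eta_tV$.
Using \eqref{eq:smooth} and $\eta_t\le f_t$, we see that
$\mu_t=\|\mathbf 1_{\{t\le\iota\}}\varphi_t\|_p^2$ satisfies
$\mu_{t+1}\le(1-h\eta_t)\mu_t+C\eta_tf_t$. Iterate and split the sum at
$t/2$. The initial term and the early terms contribute at most
$C(1+\tau_t)e^{-c\tau_t}$, and in the late terms $f_u\le Cf_t$. Thus
\begin{equation}\label{eq:moments}
\bigl\|\mathbf 1_{\{t\le\iota\}}(|\varphi_t|^2+V_t)\bigr\|_{p/2}\le C_pf_t .
\end{equation}

\emph{The exit probability.}
Let $t_1$ be the first time with $\tau_{t_1}\ge\eta_0^{-1/2}$. For a large
constant $\Lambda\ge1$, put $U_t=|\varphi_t|^2+\Lambda\|W_t^\perp\|_F^2$.
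Before exit,
\[
\E_tU_{t+1}\le U_t+2\eta_t(C-\Lambda h)V_t+C\Lambda\eta_t^2
\le U_t+C\Lambda\eta_t^2 .
\]
Since $\sum_{t<t_1}\eta_t^2\le2\sqrt{\eta_0}$ and $U_\iota>\rho^2$,
\[
\mathbb P(\iota\le t_1)\le\rho^{-2}\bigl(U_0+C\Lambda\sqrt{\eta_0}\bigr).
\]
For $t\ge t_1$ we have
$\tau_t\ge(\eta_0^{-1/2})^{3/4}(\eta_0t^{1-\kappa})^{1/4}$, and so
$f_t\le2\eta_0^{1/8}t^{-\kappa'/2}$. Choose $p>4/\kappa'$. By
\eqref{eq:moments} and Markov's inequality,
\[
\sum_{t>t_1}\mathbb P(\iota=t)\le C\eta_0^{p/16}.
\]
Hence $\mathbb P(\iota=\infty)\ge1-\epsilon$ when $\eta_0$ and $U_0$ are
small. By \eqref{eq:moments} and Borel-Cantelli, $|\varphi_t|^2+V_t\to0$
almost surely on $\{\iota=\infty\}$. Continuity of $H$ and $\QL$ shows that
$\mathcal C$ occurs there.

Finally, take $p=2$ and sum \eqref{eq:tail} over $j>k$. If
$\kappa>1/(1+\alpha)$, dominated convergence and Lemma~\ref{lem:steps}(iii)
give $\E[\mathbf 1_{\{t\le\iota\}}\|W_t^\perp\|_F^2]\to0$.
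\end{proof}

\subsection{An analytic example}

Take the square loss and
\[
y=\tanh(x_1)+\tanh(2x_2)+\zeta ,
\]
where $\zeta$ is an independent standard Gaussian. Train all weights and
biases of a $\tanh$ network with one hidden layer of width two. Let
$\Theta_*$ be the displayed representation of the target.

The Hessian in the leading parameters is the Gram matrix of the functions
\[
1,\quad \tanh x_1,\quad \tanh2x_2,\quad
(1,x_1,x_2)\operatorname{sech}^2x_1,\quad
(1,x_1,x_2)\operatorname{sech}^22x_2 .
\]
These are linearly independent. Indeed, applying $\partial_1\partial_2$ to a
linear relation shows that the two mixed terms have zero coefficients. The
remaining terms separate, and $1$, $\tanh s$, $\operatorname{sech}^2s$,
$s\operatorname{sech}^2s$ are independent by parity and decay.

Theorem~\ref{thm:local} therefore applies for every $\kappa\in(0,1)$. On its
event the predictor converges to $f_*$, and the run is calibrated. The two
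regimes are as follows.
\begin{itemize}
\item If $\kappa<1/(1+\alpha)$, Corollary~\ref{cor:nfa} gives
\eqref{eq:intro-nfa}, and $Q_t$ has a positive definite limit.
\item If $\kappa>1/(1+\alpha)$, then $P_t\to\operatorname{diag}(1,4)$ in
probability, while
$(Q_t)_{12}\to\E\operatorname{sech}^2x_1\;\E\operatorname{sech}^22x_2>0$.
So $[Q_t,P_t]$ has a nonzero limit. Since $W_*$ has full row rank, so does
$[\mathcal S_t,\NFM_t]$.
\end{itemize}
The threshold in Theorem~\ref{thm:law} therefore cannot be increased.

\section{Concluding remarks}\label{sec:end}

Each SGD step adds to $P$ a positive multiple of $\delta_t\delta_t^\top$.
This term is of second order in the step size and is absent from gradient
flow. When the data have many directions of small variance, it accumulates
and determines the weight covariance. The resulting NFA exponent is $1/2$ for
$\alpha\le1$ and $1/(1+\alpha)$ for $\alpha>1$.

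The results have definite limits. Theorem~\ref{thm:law} concerns
infinite-dimensional Gaussian inputs and assumes a convergent run, which we
have verified only locally and for smooth networks.
Theorem~\ref{thm:damping} is global and finite-dimensional, but it concerns
the loss-weighted sensitivity. For hidden layers we have only
Proposition~\ref{prop:ema}, whose hypotheses must be checked along the run.
In view of Remark~\ref{rem:noise}, the mechanism does not account for
experiments in which the leading AGOP eigenvectors are informative about the
target. The transition between these two situations, where $n_t$ is
comparable to the squared norm of the learned signal, remains to be
understood.

\end{document}
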